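# Subadditivity in Rényi Information Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information combining is concerned with parities of independent bits that carry independent side information. The Shannon entropies of such parities are strongly subadditive, whereas Rényi entropies of general random variables are not even subadditive. We ask whether the independence of the underlying bits restores these inequalities. For classical side information we prove that the Hayashi entropy of parities is strongly subadditive at every positive integer order. We also prove the Kaimanovich–Vershik sum inequality at every order $\alpha>0$, provided the common summand consists of independent bits.

In the second part we allow arbitrary quantum side information and use the sandwiched entropy $\widetilde H_\alpha^\downarrow$. Strong subadditivity then holds at orders $2$, $3$ and $\infty$. Subadditivity and the sum inequality also hold at orders $4$ and $5$, but both fail for suitable sources of three bits at every finite order $\alpha\ge64$. The other quantum orders between $1$ and $64$ remain open, as does classical strong subadditivity at non-integer orders above one.

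## I. Introduction

Polar codes, belief propagation and linear hashing all start from independent bits $X_1,\dots,X_n$, each with its own side information, and form parities of them. Bounds on information combining describe the entropy of the result. For Rényi entropies, work has concentrated on the sum of two bits, with classical [2] and quantum [1] side information. The von Neumann case was studied in [3].

To handle many parities at once, Shannon theory relies on the chain rule and on strong subadditivity. Hirche, Guan and Tomamichel [1] found a Rényi substitute for the first. It identifies the entropy gained by appending one parity to others as a conditional entropy of order $1/\alpha$ in a tilted state. The tilted state changes with the set of parities, so data processing does not show that this gain decreases when more parities are already present.

In this work we ask whether it decreases nonetheless. For a subspace $C\subseteq\mathbb F_2^n$, let $S_\alpha(C)$ be the Rényi entropy of the parities $(c\cdot X)_{c\in C}$ given all side information. The question is whether

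$$S_\alpha(C+C')+S_\alpha(C\cap C')\le S_\alpha(C)+S_\alpha(C'). \tag{SSA}$$

The case $C\cap C'=\{0\}$ is subadditivity, which we denote by (SA). We also consider the sum inequality

$$H_\alpha(X+U+U'|B)+H_\alpha(X|B)\le H_\alpha(X+U|B)+H_\alpha(X+U'|B). \tag{SUM}$$

Here $B$ is the side information, and $U,U'\in\mathbb F_2^n$ are arbitrarily distributed, with $U$, $U'$ and $(X,B)$ independent. At $\alpha=1$ all three inequalities are standard, the last going back to [5], [6].

Our answers are collected below. "Fails" means that a counterexample exists at each order in the stated range.

| | Classical side information | Arbitrary quantum side information |
|---|---|---|
| (SUM) | holds for all $0<\alpha\le\infty$ | holds for $\alpha\in\{1,\dots,5,\infty\}$; fails for $\alpha<1$ and $64\le\alpha<\infty$ |
| (SA) | holds for $\alpha\in\{1,2,\dots,\infty\}$; fails for $\alpha<1$ | as for (SUM) |
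| (SSA) | as for (SA) | holds for $\alpha\in\{1,2,3,\infty\}$; fails where (SA) fails |

At large orders the answer therefore depends on whether the side information is classical. The counterexample uses only binary symmetric channels (BSC) and pure state channels (PSC). At integer orders, any collection of these obeys (SSA). The violation appears when one channel chooses at random between the two types and announces its choice.

**Previous results:** We recall two results for comparison. The entropies in the first are defined in Section IV.

**Theorem I.1** (Chain rule [1, Lemma IV.1]). *Let $\widetilde\rho_{A_1A_2B}$ be the state proportional to $\big(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_{A_1A_2B}\,\rho_B^{\frac{1-\alpha}{2\alpha}}\big)^\alpha$. Then*

$$\widetilde H^\downarrow_\alpha(A_1A_2|B)_\rho-\widetilde H^\downarrow_\alpha(A_1|B)_\rho=\bar H^\uparrow_{1/\alpha}(A_2|A_1B)_{\widetilde\rho}.$$

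**Theorem I.2** (Linden, Mosonyi and Winter [4]). *For $\alpha\ne0,1$, the only homogeneous inequalities obeyed by the Rényi entropies of the marginals of all finite probability distributions are non-negativity and monotonicity.*

Any positive answer must thus use the linear structure. For one step of the polar transform, Alsan and Telatar [7] proved a one-sided chain rule for the Arimoto entropy. Zheng, Liu and Ling [8] showed that differences of classical Rényi entropies polarize.

Closest in method is the work of Vijay, Colmenarez and Lee [9]. They use a replica expansion and Griffiths inequalities to compare different integer orders of the Rényi coherent information of stabilizer codes. We instead fix the order and vary the parities. Without side information, our Theorem III.3 can also be derived from the second Griffiths inequality in such a replica model. The proof we give uses Ginibre's duplication of variables [10], in a form similar to the lattice inequality of Regev and Stephens-Davidowitz [11]. The results at real orders, at orders $4$ and $5$, and the quantum counterexample need different arguments. We are not aware of earlier versions of them. All proofs are in the appendix.

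## II. Classical Rényi entropies

All alphabets and dimensions are finite. We use the Hayashi conditional entropy

$$H^H_\alpha(X|Y)=\frac1{1-\alpha}\log\sum_y p(y)\sum_x p(x|y)^\alpha ,$$

with $\alpha=1$ and $\alpha=\infty$ defined as limits.

A *source* is a bit $X_i$, not necessarily uniform, together with side information $Y_i$. A channel with uniform input is a special case. We always consider $n$ independent sources, which need not be identical, and write $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. With $X_C=(c\cdot X)_{c\in C}$ we set

$$S_\alpha(C)=H^H_\alpha(X_C|Y).$$

Subadditivity is one extreme case of (SSA), and the sum inequality contains the other.

**Lemma II.1.** *If (SUM) holds for given sources, then (SSA) holds for them whenever $C+C'=\mathbb F_2^n$.*

The first interesting instances involve three bits. Taking $C=\langle101\rangle$ and $C'=\langle011\rangle$ in (SA) gives

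$$H_\alpha(X_1+X_3,X_2+X_3|Y)\le H_\alpha(X_1+X_3|Y)+H_\alpha(X_2+X_3|Y). \tag{II.1}$$

Taking $C=\langle101,010\rangle$ and $C'=\langle011,100\rangle$ in Lemma II.1, and using additivity, gives

$$H_\alpha(X_1+X_2+X_3|Y)+H_\alpha(X_3|Y)\le H_\alpha(X_1+X_3|Y)+H_\alpha(X_2+X_3|Y). \tag{II.2}$$

The latter says that an input adds less entropy to a check node that already has other inputs.

## III. Subadditivity with classical side information

We begin with the result that needs no restriction on the order.

**Theorem III.1** (Sum inequality). *For independent sources with classical side information, (SUM) holds for every $\alpha\in(0,\infty]$. If there is no side information and $X'$ is an independent copy of $X$, then the distribution of $(X+U,\,X'+U')$ is majorized by that of $(X+U+U',\,X')$.*

The independence of the bits of $X$ is needed. For $n=2$, let $U$ and $U'$ randomize one coordinate each. Then (SUM) becomes $H_\alpha(X_1X_2)\le H_\alpha(X_1)+H_\alpha(X_2)$, which correlated bits can violate.

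The same proof applies to Gallager's function. For an input $U$ with distribution $\pi$ to a channel $W$, it is

$$E_0(\varrho,U)=-\log\sum_y\Big(\sum_u\pi(u)W(y|u)^{\frac1{1+\varrho}}\Big)^{1+\varrho}.$$

**Corollary III.2.** *Let $W$ be a product of $n$ classical binary-input symmetric channels. For independent $U,U'\in\mathbb F_2^n$ and all $\varrho\ge0$,*

$$E_0(\varrho,U+U')\le E_0(\varrho,U)+E_0(\varrho,U').$$

At integer orders we can treat all pairs of subspaces.

**Theorem III.3** (Strong subadditivity). *For independent sources with classical side information, (SSA) holds for every positive integer $\alpha$ and for $\alpha=\infty$.*

The next result shows that the validity of (II.1) changes at $\alpha=1$.

**Proposition III.4.** *For $\alpha\in[1,2]$ and classical side information, (SA) holds whenever $\dim C'=1$. For every $\alpha\in(0,1)$, inequality (II.1) fails for some independent bits without side information.*

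## IV. Quantum Rényi entropies

As in [1], the relevant entropies are

$$\widetilde H^\downarrow_\alpha(A|B)=\frac1{1-\alpha}\log\operatorname{Tr}\Big(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_{AB}\,\rho_B^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha,\qquad \bar H^\uparrow_\alpha(A|B)=\frac\alpha{1-\alpha}\log\operatorname{Tr}\big(\operatorname{Tr}_A\rho_{AB}^\alpha\big)^{1/\alpha}.$$

Powers are taken on the support, and $\widetilde H^\downarrow_\infty(A|B)=-\log\|\rho_B^{-1/2}\rho_{AB}\rho_B^{-1/2}\|_\infty$.

A source is now a state $\sum_x|x\rangle\langle x|\otimes\rho_{i,x}$ on $X_iB_i$. We put $B=B_1\cdots B_n$ and $S_\alpha(C)=\widetilde H^\downarrow_\alpha(X_C|B)$. When $\rho_{i,0}$ and $\rho_{i,1}$ commute for every $i$, this is the classical setting.

Fix $\alpha\in(0,\infty)\setminus\{1\}$ and define

$$P_{i,x}=\rho_{B_i}^{\frac{1-\alpha}{2\alpha}}\rho_{i,x}\,\rho_{B_i}^{\frac{1-\alpha}{2\alpha}},\qquad F_{i,0}=P_{i,0}\oplus P_{i,1},\qquad F_{i,1}=P_{i,1}\oplus P_{i,0}.$$

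For $x\in\mathbb F_2^n$ let $P_x=\bigotimes_iP_{i,x_i}$ and $F_x=\bigotimes_iF_{i,x_i}$.

**Lemma IV.1** (Operator form). *With $L$ running over the cosets of $C^\perp$,*

$$K(C):=e^{(1-\alpha)S_\alpha(C)}=\sum_L\operatorname{Tr}\Big(\sum_{x\in L}P_x\Big)^\alpha=\frac1{|C^\perp|}\operatorname{Tr}\Big(\sum_{v\in C^\perp}F_v\Big)^\alpha, \tag{IV.1}$$

$$K(U):=e^{(1-\alpha)\widetilde H^\downarrow_\alpha(X+U|B)}=\operatorname{Tr}(\mathbb E F_U)^\alpha. \tag{IV.2}$$

*Every pair $P_0,P_1\ge0$ with $\operatorname{Tr}(P_0+P_1)^\alpha=1$ comes from a source. Lemma II.1 remains valid with quantum side information.*

We also need the symmetry of [1, Lemma V.2], extended from the sum of two bits to all subspaces. The underlying idea is the duality of channels and codes [13].

**Lemma IV.2** (Symmetry). *For $\alpha\in(0,\infty)\setminus\{1\}$, each source has a partner such that the entropies $\widehat S_\alpha$ of the partners of any $n$ sources satisfy*

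$$\widehat S_\alpha(C)=\log|C|+S_\alpha(C^\perp)-S_\alpha(\mathbb F_2^n).$$

*In particular, the sources obey (SSA) for $(C,C')$ if and only if their partners obey it for $(C^\perp,C'^\perp)$.*

Orthogonal complements exchange the conditions $C\cap C'=\{0\}$ and $C+C'=\mathbb F_2^n$. Over all quantum sources, the two extreme cases of (SSA) are therefore equivalent. By Proposition III.4 and Lemma II.1, (SUM) fails with quantum side information for every $\alpha<1$, although it holds classically.

## V. Subadditivity with quantum side information

Theorem III.3 extends to the most common quantum channels.

**Theorem V.1.** *Let $\alpha$ be a positive integer. Then (SSA) holds if each source is of one of the following types, which may differ from source to source:*

1. *the side information is classical;*
2. *both conditional states of $B_i$ are pure;*
3. *$X_i$ is uniform, and the conditional states are qubit states with the same spectrum.*

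For pure state channels, symmetry also gives a statement at real orders.

**Corollary V.2.** *If all bits are uniform and all conditional states are pure, then (SA) holds for every $\alpha\in(0,\infty)$.*

### A. Special cases: $\alpha=2,3,4,5$ and $\infty$

We now drop all assumptions on the side information.

**Theorem V.3.** *For $\alpha\in\{2,3,\infty\}$, (SSA) and (SUM) hold for arbitrary independent quantum sources. For $\alpha\in\{2,3\}$, the value $S_\alpha(C)$ depends on the sources only through the $n$ numbers $\widetilde H^\downarrow_\alpha(X_i|B_i)$.*

For the sum of two bits, the proof gives

$$K(\langle11\rangle)=K_1K_2+\frac{(1-K_1)(1-K_2)}{2^{\alpha-1}-1},\qquad K_i=e^{(1-\alpha)\widetilde H^\downarrow_\alpha(X_i|B_i)}.$$

At $\alpha=2$ this is [1, Proposition V.3], and at $\alpha=3$ it is the equality anticipated there.

At the next two orders we use trace inequalities in place of a reduction to classical sources.

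**Theorem V.4.** *For $\alpha\in\{4,5\}$, (SA) and (SUM) hold for arbitrary independent quantum sources.*

The proof bounds traces of words of length $\alpha$ in two positive matrices. At length six such traces can be negative [17], and the argument stops.

### B. Failure for large $\alpha$

**Theorem V.5.** *For every real $\alpha\ge64$, inequality (II.2) for $\widetilde H^\downarrow_\alpha$ is violated by three uniform bits observed through a BSC, a PSC, and a heralded mixture of a BSC and a PSC. Their partners violate (II.1). Hence (SUM), (SA) and (SSA) all fail at these orders.*

The third channel is chosen so that neither branch is better than the other in every respect. The BSC branch loses less information when combined with the first channel, and the PSC branch loses less when combined with the second. At large $\alpha$ the branch retaining more information dominates the entropy. Each term on the right of (II.2) is then governed by its own best branch, while no branch does equally well for the triple sum. The channels depend on $\alpha$, so there is no conflict with Theorem V.3 at $\alpha=\infty$.

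### C. Consequence for the chain rule

Let $c_1,\dots,c_n$ be a basis of $\mathbb F_2^n$, for example the one defining the polar transform, and let $Z_j=c_j\cdot X$. By Theorem I.1,

$$\Delta_j:=\widetilde H^\downarrow_\alpha(Z_1\cdots Z_j|B)-\widetilde H^\downarrow_\alpha(Z_1\cdots Z_{j-1}|B)=\bar H^\uparrow_{1/\alpha}(Z_j|Z_1\cdots Z_{j-1}B)_{\widetilde\rho_j},$$

with a different tilted state for each $j$. Strong subadditivity turns these numbers into guarantees for the actual state.

**Corollary V.6.** *If the sources obey (SSA) at order $\alpha$, then for every $J\subseteq\{1,\dots,n\}$,*

$$|J|\log2-\widetilde H^\downarrow_\alpha\big((Z_j)_{j\in J}\big|B\big)\le\sum_{j\in J}(\log2-\Delta_j).$$

The left side is the sandwiched Rényi divergence from a uniform key independent of $B$. Without side information, the $\Delta_j$ are the quantities shown to polarize in [8].

### D. Conjecture for general $\alpha$

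We have not been able to remove the integrality assumption from Theorem III.3.

**Conjecture V.7.** *With classical side information, (SSA) holds for every real $\alpha\ge1$.*

Theorem III.1 and Proposition III.4 give special cases. Erasure channels with uniform inputs give another. If $E$ is the set of unerased positions, then

$$K(C)=|C|^{1-\alpha}\,\mathbb E\,2^{(\alpha-1)\dim(C\cap\mathbb F_2^E)}.$$

This is a random cluster partition function, and (SSA) for $\alpha>1$ follows from the four functions theorem [16]. We make no conjecture about the order above one at which the quantum inequalities first fail. The value $64$ has not been optimized.

## VI. Conclusions

Rényi entropies of parities of independent bits obey linear inequalities that fail for general random variables. With classical side information, the sum inequality holds at every order and strong subadditivity at every positive integer order. With arbitrary quantum side information, strong subadditivity holds at the integer orders up to three, and subadditivity at those up to five. Neither extends to large finite orders. The smallest undecided integer cases are (SSA) at $\alpha=4$ and (SA) at $\alpha=6$.

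## References

[1] C. Hirche, X. Guan, M. Tomamichel. Chain rules for Rényi information combining. arXiv:2305.02589, 2023.

[2] C. Hirche. Rényi bounds on information combining. arXiv:2004.14408, 2020.

[3] C. Hirche, D. Reeb. Bounds on information combining with quantum side information. *IEEE Trans. Inf. Theory* 64, 2018.

[4] N. Linden, M. Mosonyi, A. Winter. The structure of Rényi entropic inequalities. *Proc. R. Soc. A* 469, 2013.

[5] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[6] M. Madiman. On the entropy of sums. *IEEE Information Theory Workshop*, 2008.

[7] M. Alsan, E. Telatar. Polarization improves $E_0$. *IEEE Trans. Inf. Theory* 60, 2014.

[8] M. Zheng, L. Liu, C. Ling. On the polarization of Rényi entropy. arXiv:1907.06423, 2019.

[9] A. Vijay, L. Colmenarez, J. Y. Lee. Hierarchy of Rényi coherent information in stabilizer codes. arXiv:2609.11930, 2026.

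[10] J. Ginibre. General formulation of Griffiths' inequalities. *Commun. Math. Phys.* 16, 1970.

[11] O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* 31, 2017.

[12] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.

[13] J. M. Renes. Duality of channels and codes. *IEEE Trans. Inf. Theory* 64, 2018.

[14] O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.* 3, 1956.

[15] J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.

[16] R. Ahlswede, D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[17] C. R. Johnson, C. J. Hillar. Eigenvalues of words in two positive definite letters. *SIAM J. Matrix Anal. Appl.* 23, 2002.

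## Appendix: Proofs

We start with Lemma IV.1, because the classical proofs use its notation. Throughout, $\alpha=1$ follows from strong subadditivity of the von Neumann entropy. The classical statements at $\alpha=\infty$ follow by taking limits.

### Lemmas IV.1 and II.1 (Operator form)

The values of $X_C$ correspond to the cosets $L$ of $C^\perp$. The state of $X_CB$ has blocks $\sum_{x\in L}\bigotimes_i\rho_{i,x_i}$ and marginal $\bigotimes_i\rho_{B_i}$. Sandwiching gives the first expression in (IV.1). Since $F_v=\bigoplus_zP_{z+v}$, the operator $\sum_{v\in C^\perp}F_v$ contains each coset sum $|C^\perp|$ times. This gives the second expression. Likewise, the sandwiched block belonging to $X+U=z$ is $\mathbb EP_{z+U}$, which gives (IV.2).

Given a normalized pair, let $A=P_0+P_1$ and $\rho_x=A^{(\alpha-1)/2}P_xA^{(\alpha-1)/2}$. Then $\rho_B=A^\alpha$ has trace one, and sandwiching $\rho_x$ returns $P_x$.

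If $U$ is uniform on $C^\perp$, then (IV.1) and (IV.2) give

$$\widetilde H^\downarrow_\alpha(X+U|B)=S_\alpha(C)+\log|C^\perp|.$$

Take also $U'$ uniform on $C'^\perp$, so that $U+U'$ is uniform on $(C\cap C')^\perp$. If $C+C'=\mathbb F_2^n$, then $|(C\cap C')^\perp|=|C^\perp||C'^\perp|$. The logarithms of the sizes cancel in (SUM), leaving (SSA). ∎

### Theorem III.1 and Corollary III.2 (Sum inequality)

Write $f\prec g$ if the vector $f$ is a convex combination of rearrangements of $g$.

**Lemma A.1.** *For each $i$, let $f_{i,0},f_{i,1}$ be nonnegative vectors that are exchanged by a permutation of the entries. Put $f_u=\bigotimes_if_{i,u_i}$. For independent $U,U'$,*

$$\mathbb Ef_U\otimes\mathbb Ef_{U'}\prec\mathbb Ef_{U+U'}\otimes f_0 .$$

*Proof.* Consider one coordinate and drop its index. Given $g_{ab}\ge0$ for $a,b\in\mathbb F_2$, let $e=g_{00}+g_{11}$ and $o=g_{01}+g_{10}$. We claim that

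$$\sum_{a,b}g_{ab}\,f_a\otimes f_b\prec(ef_0+of_1)\otimes f_0. \tag{A.1}$$

By continuity, assume $e,o>0$. The left side is the convex combination

$$\sum_{a+b=0}\ \sum_{a'+b'=1}\frac{g_{ab}\,g_{a'b'}}{eo}\,\big(e\,f_a\otimes f_b+o\,f_{a'}\otimes f_{b'}\big).$$

An even pair $(a,b)$ and an odd pair $(a',b')$ differ in exactly one position. Each bracket is therefore $(ef_a+of_{a+1})\otimes f_b$ or $f_a\otimes(ef_b+of_{b+1})$. Both are rearrangements of the right side of (A.1), which proves the claim.

We now change one coordinate at a time, as in the proof of the van den Berg–Kesten inequality [12]. Define

$$\Phi_k=\mathbb E\Big[\bigotimes_{i\le k}(f_{i,U_i+U_i'}\otimes f_{i,0})\otimes\bigotimes_{i>k}(f_{i,U_i}\otimes f_{i,U_i'})\Big].$$

Fix the indices of all tensor factors except the two belonging to coordinate $k$. Then $\Phi_{k-1}$ and $\Phi_k$ restrict to the left and right sides of (A.1), with the same coefficients $g_{ab}\ge0$. Majorization of each block implies $\Phi_{k-1}\prec\Phi_k$. Hence $\Phi_0\prec\Phi_n$, which is the assertion. ∎

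For classical sources, $P_{i,x}$ is diagonal with entries $p_i(y)^{1/\alpha}p_i(x|y)$. Apply Lemma A.1 to the diagonals of $F_{i,0}$ and $F_{i,1}$. For $\alpha>1$, convexity of $t^\alpha$ and (IV.2) give

$$K(U)K(U')\le K(U+U')\operatorname{Tr}F_0^\alpha.$$

For $\alpha<1$, concavity gives the reverse inequality. Taking logarithms and dividing by $1-\alpha$ yields (SUM) in both cases. Without side information, the two vectors in Lemma A.1 are the two distributions named in Theorem III.1.

For Corollary III.2, take $f_{i,b}(y)=W_i(y|b)^{1/(1+\varrho)}$. The channel symmetry exchanges these two vectors. Sum the $(1+\varrho)$-th powers of the entries in Lemma A.1, noting that this sum is $1$ for $f_0$. ∎

### Theorem III.3 (Strong subadditivity)

Call a real function $w$ on $\mathbb F_2^m$ a *Ginibre function* if, for every $y$, the function $s\mapsto w(s)w(s+y)$ has nonnegative Fourier coefficients. This property is preserved by pointwise products and by tensor products. Write $w(\Lambda)=\sum_{s\in\Lambda}w(s)$.

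**Lemma A.2.** *For a Ginibre function $w$ and subspaces $\Lambda,\Lambda'$,*

$$w(\Lambda)\,w(\Lambda')\le w(\Lambda+\Lambda')\,w(\Lambda\cap\Lambda').$$

*Proof.* Let $\Gamma=\Lambda\cap\Lambda'$ and $g_y(s)=w(s)w(s+y)$. For $y\in\Lambda+\Lambda'$, the set $\Lambda\cap(y+\Lambda')$ is a coset $a_y+\Gamma$. The sum of a character over $a_y+\Gamma$ is at most its sum over $\Gamma$. The same is then true of $g_y$, which is a nonnegative combination of characters. Therefore

$$w(\Lambda)w(\Lambda')=\sum_{y\in\Lambda+\Lambda'}\sum_{s\in a_y+\Gamma}g_y(s)\le\sum_{y\in\Lambda+\Lambda'}\sum_{s\in \Gamma}g_y(s)=w(\Lambda+\Lambda')\,w(\Gamma).\qquad∎$$

For an integer $\alpha\ge2$ and any source, define its *weight* on $\mathbb F_2^\alpha$ by

$$w_i(s)=\operatorname{Tr}F_{i,s_1}\cdots F_{i,s_\alpha}.$$

It is invariant under cyclic shifts of $s$ and under complementing all bits of $s$. On $(\mathbb F_2^n)^\alpha$ put $w(v^1,\dots,v^\alpha)=\prod_iw_i(v^1_i,\dots,v^\alpha_i)$. Expanding the powers in Lemma IV.1 gives

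$$K(C)=\frac{w\big((C^\perp)^\alpha\big)}{|C^\perp|},\qquad K(U)=\mathbb E\,w(U^1,\dots,U^\alpha), \tag{A.2}$$

where the $U^j$ are independent copies of $U$.

Suppose every $w_i$ is a Ginibre function. Apply Lemma A.2 to $(C^\perp)^\alpha$ and $(C'^\perp)^\alpha$. Since $|C^\perp||C'^\perp|=|(C+C')^\perp||(C\cap C')^\perp|$, we obtain

$$K(C)K(C')\le K(C+C')K(C\cap C').$$

As $\alpha>1$, this is (SSA).

It remains to check the Ginibre property for a classical source. Let $T=\pm\big(p_i(0|Y_i)-p_i(1|Y_i)\big)$, with an independent fair sign. Then

$$w_i(s)=2^{1-\alpha}\,\mathbb E\prod_j\big(1+(-1)^{s_j}T\big).$$

Let $T'$ be an independent copy of $T$. The Fourier coefficient of $w_i(s)w_i(s+y)$ at $z$ is a positive multiple of

$$\mathbb E\,(1+TT')^{k_{00}}(1-TT')^{k_{10}}(T+T')^{k_{01}}(T-T')^{k_{11}},$$

where $k_{ab}$ counts the positions with $(y_j,z_j)=(a,b)$. If $k_{11}$ is odd, this vanishes by exchanging $T$ and $T'$. If $k_{01}$ is odd, it vanishes by the substitution $(T,T')\mapsto(-T',-T)$. Otherwise the integrand is nonnegative, because $|TT'|\le1$. ∎

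### Proposition III.4 (One parity, and orders below one)

Let $1<\alpha\le2$ and $C'=\langle c\rangle$. First assume there is no side information, and let $p_i=\Pr[X_i=1]$. Define

$$f(z)=\Pr[X_C=z],\qquad g(z)=\mathbb E\big[(-1)^{c\cdot X}\mathbf 1\{X_C=z\}\big],\qquad\tau=\prod_{i:c_i=1}(1-2p_i).$$

The distribution of $(X_C,c\cdot X)$ has entries $\frac12(f\pm g)$.

On $\mathbb F_2$, with $q=2p(1-p)$, we have the convolution identity

$$(1-p,\,-p)*(1-q,\,q)=(1-2p)\,(1-p,\,p).$$

Apply it in each coordinate with $c_i=1$ and push forward under $x\mapsto x_C$. This shows that $\tau f$ is the convolution of $g$ with a probability distribution. Together with $|g|\le f$, it gives

$$|\tau|\,\|f\|_\alpha\le\|g\|_\alpha\le\|f\|_\alpha.$$

Hanner's inequality [14] for $1\le\alpha\le2$ is the first step in

$$\|f+g\|_\alpha^\alpha+\|f-g\|_\alpha^\alpha\ge(\|f\|_\alpha+\|g\|_\alpha)^\alpha+(\|f\|_\alpha-\|g\|_\alpha)^\alpha\ge\|f\|_\alpha^\alpha\big((1+\tau)^\alpha+(1-\tau)^\alpha\big).$$

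The second step holds because the middle expression increases with $\|g\|_\alpha$. Dividing by $2^\alpha$ gives $K(C+C')\ge K(C)K(C')$.

With side information, this holds for the conditional values $K_y$ given $Y=y$, and $K=\mathbb EK_Y$. Each $K_y(C)$ depends only on the numbers $|p_i(0|y_i)-p_i(1|y_i)|$. It is nondecreasing in each of them, since reducing a bias amounts to convolving with a probability distribution. Nondecreasing functions of independent real random variables are nonnegatively correlated [15]. Hence

$$K(C+C')\ge\mathbb E\big[K_Y(C)K_Y(C')\big]\ge K(C)K(C').$$

Now let $\alpha<1$. Take $\Pr[X_1=1]=\Pr[X_2=1]=\frac14$ and $\Pr[X_3=1]=\varepsilon$. Let $(q_0,q_1)$ be the distribution of $X_1+X_3$, which tends to $(\frac34,\frac14)$ as $\varepsilon\to0$. The pair $(X_1+X_3,X_2+X_3)$ has probabilities $q_aq_b+(-1)^{a+b}\eta$, where $\eta=\varepsilon(1-\varepsilon)/4$. Their $\alpha$-th powers sum to

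$$(q_0^\alpha+q_1^\alpha)^2+\alpha\eta\,(q_0^{\alpha-1}-q_1^{\alpha-1})^2+O(\eta^2).$$

For small $\varepsilon>0$ this exceeds $(q_0^\alpha+q_1^\alpha)^2$, which violates (II.1). ∎

### Lemma IV.2 (Symmetry)

Let $R_i=\sum_x|x\rangle\otimes P_{i,x}^{1/2}$ and $G_i=R_iR_i^\dagger$. Define

$$\widehat P_{i,x}=\kappa_i\,\sigma_z^xG_i\sigma_z^x,$$

where the Pauli matrix $\sigma_z$ acts on the new qubit and $\kappa_i>0$ normalizes the pair. By Lemma IV.1 this pair defines a source, which we take as the partner. Write $R$, $G$ and $\kappa$ for the products over $i$.

Let $\Pi_L$ project onto the span of the $|x\rangle$ with $x\in L$, where $L$ now runs over the cosets of $C$. Then

$$\sum_{v\in C^\perp}\widehat P_v=\kappa\,|C^\perp|\sum_L\Pi_LG\,\Pi_L .$$

The block $\Pi_LG\Pi_L$ has the same nonzero spectrum as $R^\dagger\Pi_LR=\sum_{x\in L}P_x$. The sums of $\widehat P_v$ over the $|C|$ cosets of $C^\perp$ are all unitarily equivalent. Thus

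$$\widehat K(C)=|C|\,\kappa^\alpha|C^\perp|^\alpha K(C^\perp)=(2^n\kappa)^\alpha|C|^{1-\alpha}K(C^\perp).$$

Setting $C=\{0\}$ gives $(2^n\kappa)^\alpha=1/K(\mathbb F_2^n)$, and the formula follows. For the last assertion, the terms $\log|C|$ and $S_\alpha(\mathbb F_2^n)$ cancel in (SSA), and orthogonal complements exchange sums and intersections. ∎

### Theorem V.1 and Corollary V.2 (Pure and qubit states)

For type 2, write $P_{i,x}=\lambda_x|\psi_x\rangle\langle\psi_x|$ with unit vectors $\psi_x$, and let $r=|\langle\psi_0|\psi_1\rangle|$. With cyclic indices,

$$w_i(s)=\Big(\prod_j\lambda_{s_j}+\prod_j\lambda_{s_j+1}\Big)\prod_j\Big(\frac{1+r}2+\frac{1-r}2(-1)^{s_j+s_{j+1}}\Big).$$

The first factor is a positive multiple of a classical weight. Every other factor has the form $a+b\chi(s)$, with a character $\chi$ and $a\ge b\ge0$. Its product with a translate is $a^2+b^2+2ab\chi$ or $a^2-b^2$, so it is a Ginibre function. Hence $w_i$ is one too, and the proof of Theorem III.3 covers any mixture of types 1 and 2.

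For type 3, the two Bloch vectors have equal length, so they lie symmetrically on a chord of the Bloch sphere. If $\phi_0,\phi_1$ are the pure states at its ends, the conditional states are $(1-p)\phi_x+p\phi_{x+1}$ for some $p$. Thus $X_i$ is the sum of a uniform bit of type 2 and an independent bit without side information. Each parity of $X$ is a parity of the enlarged collection of bits. This correspondence is linear and injective, so it preserves sums and intersections, and (SSA) is inherited.

For Corollary V.2, a unitary exchanging the two conditional states commutes with $\rho_{B_i}$, so $\lambda_0=\lambda_1$. Then

$$\widehat P_{i,0}+\widehat P_{i,1}=2\kappa_i\sum_x|x\rangle\langle x|\otimes P_{i,x}$$

is a multiple of a projector. The two positive summands therefore commute, and the partner is classical. If $C\cap C'=\{0\}$, then $C^\perp+C'^\perp=\mathbb F_2^n$. The claim follows from Theorem III.1 and Lemmas II.1 and IV.2. ∎

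### Theorem V.3 (Orders $2$, $3$ and $\infty$)

For $\alpha\in\{2,3\}$, all non-constant words in $\mathbb F_2^\alpha$ are related by cyclic shifts and complementation. The two constant words have weight $K_i$, and all weights together sum to $\operatorname{Tr}(F_{i,0}+F_{i,1})^\alpha=2$. Every non-constant word therefore has weight

$$\frac{1-K_i}{2^{\alpha-1}-1}.$$

By (A.2), $K(C)$ and $K(U)$ depend on the sources only through the $K_i$. The conditional entropy of a classical bit lies in $[0,\log2]$, so each source can be replaced by a BSC of the same entropy. Theorems III.1 and III.3 then apply.

For $\alpha=\infty$, put $P_{i,x}=\rho_{B_i}^{-1/2}\rho_{i,x}\rho_{B_i}^{-1/2}$. These two operators sum to the projector onto the support of $\rho_{B_i}$, so they commute. Let $Y_i$ be uniform on a common eigenbasis of that support, and let $p_i(x|y)$ be the corresponding eigenvalue of $P_{i,x}$. The entropies in question are

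$$-\log\max_L\Big\|\sum_{x\in L}P_x\Big\|_\infty\qquad\text{and}\qquad-\log\max_z\|\mathbb EP_{z+U}\|_\infty.$$

They equal those of the classical sources just defined, so Theorems III.1 and III.3 apply again. ∎

### Theorem V.4 (Orders $4$ and $5$)

Consider one source and drop its index. Let $m_k=\operatorname{Tr}F_0^{\alpha-k}F_1^k$ for $0\le k\le\alpha$. By the spectral theorem, this sequence is a nonnegative combination of the convex sequences $\lambda^{\alpha-k}\mu^k$ with $\lambda,\mu\ge0$. A unitary exchanges $F_0$ and $F_1$, so $m_k=m_{\alpha-k}$. Hence

$$m_0\ge m_1\ge m_2\ge0.$$

For $\alpha\in\{4,5\}$, every word or its complement has at most two ones. The weight of a non-constant word is thus $m_1$, $m_2$ or $m_*=\operatorname{Tr}F_0^{\alpha-3}F_1F_0F_1$. In an eigenbasis of $F_0$, with eigenvalues $\lambda_j$,

$$m_*=\sum_{j,k}\lambda_j^{\alpha-3}\lambda_k|(F_1)_{jk}|^2\le\sum_{j,k}\lambda_j^{\alpha-2}|(F_1)_{jk}|^2=m_2 .$$

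Here we used $\lambda_j^{\alpha-3}\lambda_k+\lambda_k^{\alpha-3}\lambda_j\le\lambda_j^{\alpha-2}+\lambda_k^{\alpha-2}$. Keeping only the diagonal terms and applying Cauchy–Schwarz gives

$$m_0m_*\ge\Big(\sum_j\lambda_j^\alpha\Big)\Big(\sum_j\lambda_j^{\alpha-2}(F_1)_{jj}^2\Big)\ge m_1^2 .$$

So every weight is at least $m_1^2/m_0$, and every non-constant word has weight at most $m_1$. It follows that

$$0\le w_i(s)\,w_i(s')\le w_i(0)\,w_i(s+s')$$

for non-constant $s,s'$. If either word is constant, the second inequality is an equality.

Multiply over $i$, insert $s=(U_i^1,\dots,U_i^\alpha)$ and $s'=(U_i'^1,\dots,U_i'^\alpha)$, and take expectations. By (A.2),

$$K(U)K(U')\le K(U+U')\prod_iw_i(0).$$

The last product is $e^{(1-\alpha)\widetilde H^\downarrow_\alpha(X|B)}$, so this is (SUM). Applying it to the partners, and using Lemmas II.1 and IV.2, gives (SA). ∎

### Theorem V.5 (Counterexample)

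For $0\le\tau\le1$ and $y>0$, define the positive semidefinite matrix

$$M(\tau,y)=\begin{pmatrix}1&\tau\sqrt y\\ \tau\sqrt y&y\end{pmatrix},\qquad\text{with eigenvalues}\quad\frac{1+y}2\pm\sqrt{\Big(\frac{1-y}2\Big)^2+\tau^2y}.$$

Choose

$$M_1=M(\tfrac34,1),\qquad M_2=M(1,\tfrac45),\qquad M_3=\tfrac56M(\tfrac15,1)\oplus\tfrac45M(1,\tfrac14).$$

Split $M_i=A_i+D_i$ into its diagonal and off-diagonal parts. Set

$$P_{i,x}=\frac{\kappa_i}2\big(A_i+(-1)^xD_i\big),\qquad\kappa_i=(\operatorname{Tr}A_i^\alpha)^{-1/\alpha}.$$

Conjugating each block by $\sigma_z$ exchanges $P_{i,0}$ and $P_{i,1}$, so the sources given by Lemma IV.1 have uniform bits. A block with $y=1$ gives commuting states and is a BSC. A block with $\tau=1$ has rank one and is a PSC. The three channels are therefore of the stated kinds.

For $I\subseteq\{1,2,3\}$, let $M_I=\bigotimes_{i\in I}A_i+\bigotimes_{i\in I}D_i$ and $T_I=\operatorname{Tr}M_I^\alpha$. By (IV.1),

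$$e^{(1-\alpha)\widetilde H^\downarrow_\alpha(\sum_{i\in I}X_i|B)}=2^{1-\alpha}\,T_I\prod_{i\in I}\kappa_i^\alpha .$$

The constants cancel in (II.2), which is thus violated exactly when $T_{123}T_3<T_{13}T_{23}$.

Combining two blocks $M(\tau,y)$ and $M(\tau',y')$ in this way gives, after reordering the basis,

$$M(\tau\tau',yy')\oplus y\,M(\tau\tau',y'/y).$$

Consequently $M_{13}$ contains two copies of $\frac56M(\frac3{20},1)$, and $M_{23}$ contains $\frac45M(1,\frac15)$. This gives

$$T_3=2+(\tfrac23)^\alpha,\qquad T_{13}\ge2(\tfrac{23}{24})^\alpha,\qquad T_{23}\ge(\tfrac{24}{25})^\alpha .$$

In particular $T_{13}T_{23}\ge2\cdot0.92^\alpha$. The matrix $M_{123}$ consists of the following blocks.

| Block | Copies | Upper bounds on its two eigenvalues |
|---|---|---|
| $\frac56M(\frac3{20},\frac45)$ | 4 | $0.890$ and $0.611$ |
| $\frac45M(\frac34,\frac15)$ | 2 | $0.898$ and $0.063$ |
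| $\frac{16}{25}M(\frac34,\frac5{16})$ | 2 | $0.768$ and $0.074$ |

Hence $T_{123}\le2\,(2\cdot0.89^\alpha+0.898^\alpha+5\cdot0.77^\alpha)$, and

$$\frac{T_{123}T_3}{T_{13}T_{23}}\le\Big(2+(\tfrac23)^\alpha\Big)\Big[2\Big(\frac{0.89}{0.92}\Big)^\alpha+\Big(\frac{0.898}{0.92}\Big)^\alpha+5\Big(\frac{0.77}{0.92}\Big)^\alpha\Big].$$

The right side decreases in $\alpha$. At $\alpha=64$ it is less than $2.01\,(0.24+0.213+0.001)<1$.

So (II.2) fails for all $\alpha\ge64$, and (SUM) fails by Lemma II.1. The orthogonal complements of $\langle101,010\rangle$ and $\langle011,100\rangle$ are $\langle101\rangle$ and $\langle011\rangle$. By Lemma IV.2, the partners violate (II.1). ∎

### Corollary V.6 (Chain rule terms)

Let $C_j$ be the span of the $c_i$ with $i\in J$ and $i\le j$. For $j\in J$, apply (SSA) to $C_j$ and $\langle c_1,\dots,c_{j-1}\rangle$. Their sum is $\langle c_1,\dots,c_j\rangle$ and their intersection is $C_{j-1}$, so

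$$S_\alpha(C_j)-S_\alpha(C_{j-1})\ge\Delta_j.$$

For $j\notin J$ we have $C_j=C_{j-1}$. Summing over $j$ proves the claim. ∎
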